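\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{{\em Proof. }}
\newcommand{\EndProof}{\hfill$\Box$\medskip}
\newcommand{\G}{{\cal G}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The resolution limit $n^{3/4}$ for the Fourier coefficients of volatility\\ in the presence of microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how finely a volatility path can be resolved from $n$ equidistant prices contaminated by independent additive noise. For a continuous It\^o price with bounded coefficients, with no smoothness and with any leverage, the minimax error for the $k$-th Fourier coefficient of the volatility has order $\min\{1,\,n^{-1/4}+|k|n^{-3/4}\}$. The recoverable frequencies are thus exactly those with $k=o(n^{3/4})$, far beyond the cutting frequency $n^{1/2}$ of the Fourier method. More generally, an explicit negative Sobolev distance gives the minimax rate of every affine functional over every convex class of paths with fixed positive lower and upper bounds. These rates are attained by weighting a single recursive statistic, which needs no correction for the noise. For i.i.d.\ noise, and under an averaging condition that allows very fast oscillations of the volatility, we prove a feasible stable Central Limit Theorem. Its variance is the classical efficiency bound plus a gradient term. An exact formula for the inverse Fisher information shows that, for Gaussian noise and deterministic volatility, this variance is locally minimax at every recoverable frequency.
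\end{abstract}

\section{Introduction}

Microstructure noise limits the time resolution at which volatility can be measured. With $n$ noisy prices on a fixed interval, efficient estimators smooth the data over about $n^{1/2}$ observations, and their theory treats the volatility as constant on that scale. In the Fourier method of \cite{MM,MM09} the same scale appears as a cutting frequency. The $k$-th Fourier coefficient of the volatility is computed from the coefficients $c_h(d\widetilde p)$ of the observed returns by the convolution
\begin{equation}\label{convo}
\frac{2\pi}{2N+1}\sum_{|h|\le N}c_h(d\widetilde p)\,c_{k-h}(d\widetilde p),
\end{equation}
and the path is rebuilt from the coefficients with $|k|\le M$. Under noise, Mancino, Mariotti and Toscano \cite{MMT} take $N$ of order $n^{1/2}$ and optimize under the constraint $M<N$.

This paper asks which Fourier coefficients of the volatility can be recovered from noisy prices by any method, and how accurately. High frequencies are of practical interest because automated trading follows the clock. Recurrent patterns have been found in volatility within the hour \cite{HKK} and in trading activity within the second \cite{HS}.

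The existing efficiency theory concerns slowly varying volatility. The parametric bound is due to \cite{GJ}. For paths with H\"older exponent above $(1+\sqrt5)/4$, Rei\ss\ \cite{Reiss} proved equivalence with a white noise model and derived the bound $8\xi^{1/2}n^{-1/2}\int_0^1\sigma^3$ for the integrated volatility on the unit interval, where $\xi$ is the noise variance. Estimators that attain or approach this bound under stochastic volatility are given in \cite{AB,JM,CP}. Rates over smoothness classes are studied in \cite{MSH,HMSH}, and limit theorems for the spot volatility in \cite{BHMR,FW}. In the white noise model every Fourier coefficient has an error of order $n^{-1/4}$. This does not answer our question, since the smoothness assumption makes the coefficients beyond $n^{1/2}$ smaller than that error.

Our starting point is an asymmetry in (\ref{convo}): the formula restricts $h$, but not $k-h$. Let $k\gg n^{1/2}$ and $|h|\le n^{1/2}$. The factor $c_{k-h}(d\widetilde p)$ is then almost pure noise, with variance of order $k^2/n$, yet the mean of the product still contains $c_k(\sigma^2)$. An average of $n^{1/2}$ such products should have variance of order $k^2n^{-3/2}$. We turn this heuristic into three results.

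First, we construct estimates of the integrated volatility between consecutive observations, and bound the error of every weighted sum of them by a Sobolev norm of the weights (Theorem \ref{Upper}). We need only bounded coefficients and independent centred noise with bounded fourth moments. The volatility may oscillate at any scale and depend on the price in any adapted way.

Secondly, we show that this norm cannot be improved. For paths bounded above and away from zero, its dual decides whether two paths can be distinguished under Gaussian noise, and it gives the minimax rate of every affine functional over every convex class (Theorem \ref{Minimax}). In particular, $c_k(\sigma^2)$ can be estimated uniformly consistently if and only if $k=o(n^{3/4})$. The same threshold governs the spot value of a volatility with a H\"older periodic pattern of frequency $k$.

Finally, we find the constants. For i.i.d.\ noise, a volatility with convergent local averages and sufficiently spread-out weights, we prove a feasible stable Central Limit Theorem (Theorem \ref{TLC}). For Gaussian noise we invert the Fisher information exactly, for every $n$ and every deterministic path, and deduce that the variance in that theorem is locally minimax at all frequencies $k=o(n^{3/4})$ (Theorem \ref{Eff}).

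Several ideas come from earlier work. For constant weights and tuning our statistic is essentially the flat-top realized kernel with weight function $(1+x)e^{-x}$ of \cite{BNHLS}. The passage from a norm to minimax rates through a modulus of continuity follows \cite{DL,Donoho}. The locally best unbiased estimator used for Theorem \ref{Eff} is of the type introduced in \cite{Rao}. The closest appearance of the exponent $3/4$ that we know of is in \cite{Koike}, where $n^{-3/4}$ is the rate for a small lead-lag parameter between two noisy Brownian motions.

Section \ref{Setting} gives the setting and the estimator. Optimal rates are stated in Section \ref{Rates}, and asymptotic normality and efficiency in Section \ref{Normality}. Section \ref{Concl} concludes. The proofs are in Appendix A, and the auxiliary lemmas in Appendix B.

\section{Fourier estimator at arbitrary frequencies}\label{Setting}

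As in \cite{MMT}, the time window is $[0,2\pi]$ and the word volatility refers to $\sigma^2$. We fix a constant $K\ge2$. The letters $C,c$ denote positive constants that depend only on $K$, unless stated otherwise, and $n\ge n_0(K)$. Put
$$\Delta=2\pi/n,\qquad t_i=i\Delta,\qquad m=\lceil n^{9/10}\rceil .$$
We observe $Y_i=p(t_i)+\eta_i$ for $i=0,\dots,n$, under the following assumptions.

\medskip
(A.I) On a filtered space $(\Omega,({\cal F}_t),P)$ satisfying the usual conditions,
$$dp(t)=\sigma_n(t)\,dW_t+b(t)\,dt,$$
where $W$ is a Brownian motion and $\sigma_n,b$ are progressively measurable, with $\sigma_n^2\le K$ and $|b|\le K$.

(N.I) The $\eta_i$ are independent, centred and independent of ${\cal F}:={\cal F}_{2\pi}$, with $\|\eta_i\|_{L^4}\le K$.
\medskip

The volatility may depend on $n$, so that it can vary on a scale tied to the sampling frequency. For deterministic weights $f\in\mathbb R^n$ write $\nabla f_i=f_{i+1}-f_i$ and define
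\begin{equation}\label{norm}
v_i=\int_{t_{i-1}}^{t_i}\sigma_n^2(t)\,dt,\qquad I(f)=\sum_{i=1}^nf_iv_i,\qquad
\|f\|_n^2=n^{-3/2}\sum_{i=1}^nf_i^2+n^{-1/2}\sum_{i=1}^{n-1}(\nabla f_i)^2 .
\end{equation}

The estimator depends on gains $\lambda_1,\dots,\lambda_n$. We call them {\em admissible} if $K^{-1}\le\sqrt n\,\lambda_i\le3K$ and $\lambda_i$ is a function of $Y_0,\dots,Y_{i-m}$ (a constant if $i\le m$). The choice $\lambda_i=n^{-1/2}$ suffices for all of Section \ref{Rates}. Let $\theta_i=1-\lambda_i$, and taper the returns at the two ends of the sample:
$$r_i=\chi_i(Y_i-Y_{i-1}),\qquad \chi_i=\min\{1,\ i/\sqrt n,\ (n+1-i)/\sqrt n\}.$$
Run the forward and backward recursions
$$U^-_1=0,\quad U^-_{i+1}=r_i+\theta_iU^-_i,\qquad\qquad U^+_n=0,\quad U^+_{i-1}=r_i+\theta_iU^+_i,$$
and set
\begin{equation}\label{est}
\widehat v_i=r_i^2+r_i(U_i^-+U_i^+)+2\lambda_iU_i^-U_i^+,\qquad \widehat I(f)=\sum_{i=1}^nf_i\widehat v_i .
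\end{equation}
The Fourier coefficients of the volatility and their estimators are
$$c_k(\sigma_n^2)=\frac1{2\pi}\int_0^{2\pi}e^{-{\rm i}kt}\sigma_n^2(t)\,dt,\qquad
\widehat c_k=\frac1{2\pi}\sum_{j=1}^ne^{-{\rm i}kt_j}\,\widehat v_j .$$
All the $\widehat c_k$ are obtained from the two recursions and one fast Fourier transform.

\begin{Remark}
The following heuristic, which is not used in the proofs, links (\ref{est}) to (\ref{convo}). Take a constant gain $\lambda=N\Delta$ and replace the recursions by continuous-time exponential filters. To leading order, $\widehat c_k$ gives the product $c_h(d\widetilde p)c_{k-h}(d\widetilde p)$ the weight
$$\frac{N(4N^2+k^2)}{(N^2+h^2)(N^2+(k-h)^2)} .$$
For $k\gg N$ it pairs a low frequency, where the price is visible, with a high one, where the noise dominates.
\end{Remark}

\begin{Remark}
Away from the two ends, no square $\eta_i^2$ appears in $\widehat I(f)$, whatever the weights and gains. This is why no bias correction is needed. The sharp cut-off in (\ref{convo}) lacks this property. For i.i.d.\ noise with variance $\xi$ and $N\sim cn^{1/2}$, the noise adds
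$$\frac{n\xi}{\pi}\Big(1-\frac1{2N+1}\sum_{|h|\le N}\cos(h\Delta)\Big)+o(1)\ \longrightarrow\ \frac{2\pi}3c^2\xi$$
to the mean of the spot estimator of \cite{MMT}. This term has to be subtracted in Theorem 4.1 of the September 2022 version of that paper. We do not use that theorem.
\end{Remark}

\section{Optimal rates in the presence of microstructure noise}\label{Rates}

\begin{Theorem}\label{Upper}
Under (A.I) and (N.I), for any admissible gains, any $f\in\mathbb R^n$ and any $q\ge2$,
$$\|\widehat I(f)-I(f)\|_{L^q}\le Cq\Big(q+\max_i\|\eta_i\|_{L^{2q}}^2\Big)\,\|f\|_n .$$
In particular, the root mean squared error is at most $C\|f\|_n$.
\end{Theorem}

For a positive bounded measurable function $u$, let $P_u$ be the law of the data in the {\em Gaussian model}: $\sigma_n=\sqrt u$, $b=0$, $p(0)=0$ and $\eta_i\sim{\cal N}(0,\xi)$, with a known $\xi\in[K^{-1},K]$. Let $v(u)$ be the vector of integrals in (\ref{norm}), and let $\cal U$ be the set of measurable $u:[0,2\pi]\to[K^{-1},K]$. The norm dual to $\|\cdot\|_n$ and the associated distance are
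$$\|h\|_n^*=\sup_{\|f\|_n\le1}\langle f,h\rangle,\qquad d_n(u,u')=\|v(u)-v(u')\|_n^* .$$
For $\Theta\subset{\cal U}$ and a functional $\Lambda$ on $\Theta$, both possibly depending on $n$, the minimax risk is
$${\cal R}_n(\Lambda,\Theta)=\inf_{\widehat\Lambda}\ \sup\ \|\widehat\Lambda-\Lambda(\sigma_n^2)\|_{L^2}.$$
The infimum is over all functions of the data. The supremum is over all models satisfying (A.I) and (N.I) in which the path $\sigma_n^2$ belongs to $\Theta$ and $\Lambda(\sigma_n^2)$ is measurable.

\begin{Theorem}\label{Minimax}
i) For $u,u'\in{\cal U}$, the Kullback--Leibler divergence between $P_u$ and $P_{u'}$ is at most $Cd_n(u,u')^2$, and some test between them has both error probabilities at most $Cd_n(u,u')^{-2}$. Thus two sequences of paths can be distinguished consistently if and only if $d_n\to\infty$.

\smallskip\noindent
ii) Let $\Theta\subset{\cal U}$ be non-empty and convex, let $\Lambda:\Theta\to\mathbb R$ be affine, and put
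$$\omega_n=\sup\{\Lambda(u)-\Lambda(u'):\ u,u'\in\Theta,\ d_n(u,u')\le1\}.$$
Then
$$c\,\omega_n\le{\cal R}_n(\Lambda,\Theta)\le C\omega_n .$$
The lower bound holds already in the Gaussian model. If $\omega_n<\infty$, the upper bound is attained by $\widehat I(f)$ plus a constant, for a suitable $f$.
\end{Theorem}

Drift, leverage and unknown heteroskedastic noise therefore cost at most a constant factor in any such problem. We give three applications.

\begin{Corollary}\label{Coef}
Uniformly in $k\in\mathbb Z$,
$${\cal R}_n(c_k,{\cal U})\asymp\min\{1,\ n^{-1/4}+|k|\,n^{-3/4}\},$$
and $\widehat c_k$ attains this rate for $|k|\le n^{3/4}$.
\end{Corollary}

The next result concerns the spot value of a volatility with a fast periodic pattern, whose level and shape change through the day. For $\gamma_1,\gamma_2\in(0,1]$, let $\Theta_k$ consist of the paths $u(t)=g(t,kt)$, where $g$ takes values in $[K^{-1},K]$, is $2\pi$-periodic in its second argument, and satisfies
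$$|g(t,x)-g(t',x')|\le|t-t'|^{\gamma_1}+|x-x'|^{\gamma_2}.$$

\begin{Corollary}\label{Spot}
Fix $t^*\in(0,2\pi)$ and let $\Lambda(u)=u(t^*)$. Uniformly in $k\ge n^{1/2}$,
$${\cal R}_n(\Lambda,\Theta_k)\asymp\min\Big\{1,\ \big(k\,n^{-3/4}\big)^{\frac2{2+1/\gamma_1+3/\gamma_2}}\Big\},$$
with constants that depend on $K,\gamma_1,\gamma_2$ and $t^*$.
\end{Corollary}

If the relevant frequencies are unknown, thresholding can replace the cut-off $M$.

\begin{Corollary}\label{Adapt}
Assume (A.I), (N.I) and $\|\eta_i\|_{L^q}\le K\sqrt q$ for all $i$ and all $q\ge2$. Let
$$\tau_k=(\log n)^3\big(n^{-1/4}+|k|n^{-3/4}\big),\qquad
\widehat\sigma^2(t)=\sum_{|k|\le n}\widehat c_k\,1_{\{|\widehat c_k|>2\tau_k\}}\,e^{{\rm i}kt}.$$
With probability at least $1-C/n$,
$$\int_0^{2\pi}\big(\widehat\sigma^2(t)-\sigma_n^2(t)\big)^2dt\le C\sum_{k\in\mathbb Z}\min\{|c_k(\sigma_n^2)|^2,\ \tau_k^2\}.$$
\end{Corollary}

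\begin{Remark}{\sl (Convergence Rate)}\par\noindent
Corollary \ref{Coef} splits the spectrum into three ranges. Up to frequency $n^{1/2}$, each coefficient is estimated at the same rate as the integrated volatility. Between $n^{1/2}$ and $n^{3/4}$, the error grows linearly in $k$. Beyond $n^{3/4}$, no estimator improves on the order of the trivial one. A periodic pattern of fixed amplitude can thus be recovered when its period contains many more than $n^{1/4}$ observations, although the filters in (\ref{est}) have a memory of $n^{1/2}$ observations.
\end{Remark}

\section{Asymptotic Normality and efficiency}\label{Normality}

The limit theorem needs two further assumptions.

\medskip
(A.II) The drift $b$ is continuous. There are continuous adapted processes $\nu$ and $\bar\sigma$, with $K^{-1}\le\nu\le K$, such that, in probability,
$$\sup_{0\le t-s\le n^{-1/2}}\sqrt n\,\Big(\Big|\int_s^t(\sigma_n^2-\nu)\Big|+\Big|\int_s^t(\sigma_n-\bar\sigma)\Big|\Big)\to0 .$$

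(N.II) The $\eta_i$ have a common law, not depending on $n$, with variance $\xi\in[K^{-1},K]$.
\medskip

The averaging condition holds for a fixed continuous $\sigma$, with $\nu=\sigma^2$. After the usual localization this covers the model of \cite{MMT}. It also holds for $\sigma_n(t)=\sigma(t)g(k_nt)$, with $g$ bounded and periodic and $k_n/\sqrt n\to\infty$.

The ideal gain is $\lambda_i^*=(\Delta\nu(t_i)/\xi)^{1/2}$. To estimate it, split the returns into consecutive blocks of length $m$. Let $\widehat J_a$ be the estimator (\ref{est}) computed from block $a$ alone, as a sample of size $m$, with $f\equiv1$ and gains $m^{-1/2}$. Let $\widehat\xi=(2m)^{-1}\sum_{i=1}^m(Y_i-Y_{i-1})^2$. For $i$ in block $a\ge3$, take
\begin{equation}\label{gains}
\lambda_i=\Big(\frac{\max(\widehat J_{a-2},0)}{m\widehat\xi}\Big)^{1/2},\quad\mbox{truncated to }[K^{-1}n^{-1/2},\,3Kn^{-1/2}].
\end{equation}
In the first two blocks, or if $\widehat\xi=0$, take $\lambda_i=n^{-1/2}$. These gains are admissible.

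From now on $f\ne0$ depends on $n$. Put
$$\varepsilon_n=\frac{n^{-1/2}\max_i|f_i|+\max_i|\nabla f_i|}{\|f\|_n},\qquad
\varepsilon_n'=\frac{n^{1/2}\max_i|\nabla f_{i+1}-\nabla f_i|}{\|f\|_n}.$$

(F) $\varepsilon_n\to0$, and the indices $i\le7m$ and $i\ge n-7m$ contribute $o(\|f\|_n^2)$ to $\|f\|_n^2$.
\medskip

The weights $f_i=\cos(kt_i+\phi)$ satisfy (F) for $1\le k=o(n)$. They also satisfy $\varepsilon'_n\to0$ when $k=o(n^{3/4})$.

\begin{Theorem}\label{TLC}
Assume (A.I), (A.II), (N.I), (N.II) and (F), and use the gains (\ref{gains}). Let
\begin{equation}\label{V}
V_n(f)=8\,\xi^{1/2}\Delta^{3/2}\sum_{i=1}^n\nu(t_i)^{3/2}f_i^2+2\,\xi^{3/2}\Delta^{1/2}\sum_{i=1}^{n-1}\nu(t_i)^{1/2}(\nabla f_i)^2 .
\end{equation}
Then, ${\cal F}$-stably in law,
$$V_n(f)^{-1/2}\big(\widehat I(f)-I(f)\big)\to{\cal N}(0,1),$$
with a limit independent of $\cal F$. The same holds with $V_n(f)$ replaced by
$\widehat\xi^{\,2}\big(8\sum_i\lambda_i^3f_i^2+2\sum_i\lambda_i(\nabla f_i)^2\big)$.
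\end{Theorem}

\begin{Corollary}\label{TLCk}
Assume (A.I), (A.II), (N.I) and (N.II), and use the gains (\ref{gains}). If $k\to\infty$ and $k=o(n)$, then $S_{nk}^{-1/2}(\widehat c_k-c_k(\sigma_n^2))$ converges stably in law to a standard complex Gaussian variable, where
$$S_{nk}=\frac{2}{\pi^2}(\xi\Delta)^{1/2}\int_0^{2\pi}\nu(t)^{3/2}dt+\frac{k^2}{2\pi^2}(\xi\Delta)^{3/2}\int_0^{2\pi}\nu(t)^{1/2}dt .$$
\end{Corollary}

We turn to the lower bound. Regard $v_1,\dots,v_n$ as $n$ free parameters of the Gaussian model, and let $\cal I$ be their Fisher information matrix. Define
\begin{equation}\label{Riccati}
a_1^-=v_1,\quad a^-_{i+1}=v_{i+1}+\frac{\xi a_i^-}{\xi+a_i^-},\qquad\quad
a^+_{n-1}=v_n+\xi,\quad a^+_{i-1}=v_i+\frac{\xi a_i^+}{\xi+a_i^+},
\end{equation}
and
$$D_i=(\xi+a_i^-)(\xi+a_i^+)-\xi^2,\qquad
\kappa_i=\frac{2(\xi+a_i^+)^2D_i}{D_i+2\xi^2},\qquad
\vartheta_i=\Big(\frac{\xi}{\xi+a_i^+}\Big)^2 .$$

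\begin{Theorem}\label{Eff}
i) For every $n\ge2$ and all positive $v_1,\dots,v_n$, the matrix ${\cal I}^{-1}$ is tridiagonal, and
$$B(f):=f^\top{\cal I}^{-1}f=2(a_0^+)^2f_1^2+\sum_{i=1}^{n-1}\kappa_i(f_{i+1}-\vartheta_if_i)^2 .$$
ii) Let $u_n\in{\cal U}$ be arbitrary, and let $B^\circ(f)=\sum_{i=m}^{n-m}\kappa_i(f_{i+1}-\vartheta_if_i)^2$ be computed at $v(u_n)$. Assume (F), and let $\delta_n\to0$ with $(\varepsilon_n+\varepsilon_n')/\delta_n\to0$. Then
$$\inf_{\widehat\Lambda}\ \sup_{\|u-u_n\|_\infty\le\delta_n}E_u\big[(\widehat\Lambda-I(f))^2\big]=(1+o(1))\,B^\circ(f).$$
iii) If moreover $\sigma_n=\sqrt{u_n}$ satisfies (A.II), then $B^\circ(f)=(1+o(1))V_n(f)$, and $\widehat I(f)$ with the gains (\ref{gains}) attains the risk in ii).
\end{Theorem}

\begin{Remark}{\sl (Asymptotic Variance)}\par\noindent
The first term of (\ref{V}) is the bound of \cite{Reiss}, evaluated at the local average $\nu$. The second term is negligible for a fixed smooth weight function, but dominates beyond frequency $n^{1/2}$. For constant $\nu$, it multiplies the variance of $\widehat c_k$ by $1+k^2\xi\Delta/(4\nu)$. By Theorem \ref{Eff}, one choice of gains is efficient for the real and imaginary parts of every coefficient with $k=o(n^{3/4})$.
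\end{Remark}

\begin{Remark}
Assumption (A.II) excludes oscillations of fixed amplitude at frequencies $k_n\to\infty$ with $k_n=O(n^{1/2})$. For such paths Theorem \ref{Eff} ii) still gives the exact local risk, and $\widehat I(f)$ attains its order by Theorem \ref{Upper}. We attain its constant there only with an estimator that uses the centre $u_n$.
\end{Remark}

\section{Conclusions}\label{Concl}

For continuous prices with bounded coefficients and independent noise, the cutting frequency $n^{1/2}$ marks the point where the Fourier coefficients of the volatility start to become harder to estimate. They remain recoverable at all frequencies $o(n^{3/4})$. The norm (\ref{norm}) accounts for both thresholds and gives the minimax rates of affine functionals over convex classes. Under the averaging condition and Gaussian noise, its weighted version (\ref{V}) gives the exact constants. We have not treated price jumps, serially dependent noise or finite-sample performance.

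\section{Appendix A}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. We use repeatedly that, for a symmetric matrix $A$,
\begin{equation}\label{mono}
0\preceq\Sigma\preceq\Sigma'\quad\Longrightarrow\quad \tr(A\Sigma A\Sigma)\le\tr(A\Sigma A\Sigma')\le\tr(A\Sigma'A\Sigma').
\end{equation}

\subsection{Proof of Theorem \ref{Upper}}

Assume $\|f\|_n=1$, and put $\mu=\sqrt q+\max_i\|\eta_i\|_{L^{2q}}$. For $i<j$ let $E_{ij}=\prod_{i<l<j}\theta_l$. Then $U_j^-=\sum_{i<j}E_{ij}r_i$ and $U_i^+=\sum_{j>i}E_{ij}r_j$. Hence $\widehat I(f)=\sum_{i,j}A^0_{ij}r_ir_j$, where $A^0$ is symmetric and
\begin{equation}\label{A0}
A^0_{ii}=f_i,\qquad A^0_{ij}=E_{ij}\frac{f_i+f_j}2+\sum_{i<l<j}\lambda_lf_lE_{il}E_{lj}\quad(i<j).
\end{equation}
Let $A_{ij}=\chi_i\chi_jA^0_{ij}1_{\{|i-j|\le m/3\}}$, extended by zero to $\mathbb Z^2$. Denote by $\nabla_1,\nabla_2$ the forward differences in the two indices.

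We merge the noise and the price innovations into one sequence, indexed by $\alpha\in\{0,\frac12,1,\dots,n\}$:
$$z_i=\eta_i,\quad d_i=0,\qquad z_{i-1/2}=\sqrt n\int_{t_{i-1}}^{t_i}\sigma_n\,dW,\quad d_{i-1/2}=\sqrt n\int_{t_{i-1}}^{t_i}b\,dt .$$
The non-integer indices are called price indices. The $z_\alpha$ are martingale differences for the filtration $\G_\alpha={\cal F}_{t_{\lceil\alpha\rceil}}\vee\sigma(\eta_l:l\le\alpha)$, where $\G_\alpha={\cal F}_0$ for $\alpha<0$. Moreover $\|z_\alpha\|_{L^{2q}}\le C\mu$ and $|d_\alpha|\le Cn^{-1/2}$. Summation by parts gives
$$\sum_{i,j}A_{ij}(Y_i-Y_{i-1})(Y_j-Y_{j-1})=(z+d)^\top T(z+d),$$
where $T$ is symmetric and
$$T_{i-1/2,\,j-1/2}=A_{ij}/n,\qquad T_{i,\,j-1/2}=-\nabla_1A_{ij}/\sqrt n,\qquad T_{ij}=\nabla_1\nabla_2A_{ij}.$$
The entry $T_{\alpha\beta}$ vanishes if $|\alpha-\beta|>m/3+2$. By admissibility it is $\G_{(\alpha\vee\beta)+1-m}$-measurable. It is therefore $\G_{(\alpha\wedge\beta)-1/2}$-measurable.

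Let $\Phi$ be the deterministic matrix of Lemma \ref{Kernel}, and put $\bar T_{\alpha\beta}=C\Phi_{\lceil\alpha\rceil\lceil\beta\rceil}/n$. That lemma gives $|T_{\alpha\beta}|\le\bar T_{\alpha\beta}$ and
\begin{equation}\label{Tb}
\|\bar T\|_F\le C,\qquad \|\bar T\|_{op}\le C\varepsilon_n,\qquad \|\bar T{\bf 1}\|\le Cn^{1/4},\qquad \sup_l\sum_\alpha\bar T^2_{\alpha,\alpha+l}\le Cn^{-1/2}.
\end{equation}
It also gives, for every price index $\beta$,
\begin{equation}\label{Ts}
|T_{\beta+1,\alpha}-T_{\beta\alpha}|\le n^{-1/2}\,\bar T_{\beta\alpha}.
\end{equation}

Write
\begin{equation}\label{dec}
\widehat I(f)-I(f)=2\sum_\beta h_\beta z_\beta+2d^\top Tz+R'+R'',\qquad h_\beta=\sum_{\alpha<\beta}T_{\beta\alpha}z_\alpha,
\end{equation}
where
\begin{align*}
R'&=\sum_{|i-j|>m/3}A^0_{ij}r_ir_j+d^\top Td+\sum_i\frac{A_{ii}}n\big(z_{i-1/2}^2-nv_i\big),\\
R''&=\sum_i(\chi_i^2-1)f_iv_i+\sum_{i=0}^nT_{ii}\eta_i^2 .
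\end{align*}
By Lemma \ref{Mom}, the first term of (\ref{dec}) has $L^q$ norm at most $Cq\mu^2$. By the same lemma and the Cauchy--Schwarz inequality,
$$\|d^\top Tz\|_{L^q}\le Cn^{-1/2}\sum_\beta\|(Tz)_\beta\|_{L^q}\le C\sqrt q\,\mu\,\|\bar T\|_F .$$

The first term of $R'$ is bounded by $Ce^{-m/(6K\sqrt n)}\|\Phi\|_F\sum_ir_i^2$. The second is bounded by $Cn^{-1}{\bf 1}^\top\bar T{\bf 1}\le Cn^{-1/4}$. The third is a sum of martingale differences, to which we apply (\ref{Rio}) and the last bound in (\ref{Tb}). Thus $\|R'\|_{L^q}\le C\sqrt q\,\mu^2n^{-1/4}$.

By Lemma \ref{Kernel}, $T_{ii}=0$ when $\chi_i=\chi_{i+1}=1$. So $R''$ has only $O(\sqrt n)$ non-zero terms, all at the ends of the sample. The $L^q$ norm of each is at most $C\mu^2$ times the corresponding diagonal entry of $\bar T$. The Cauchy--Schwarz inequality and the last bound in (\ref{Tb}) give $\|R''\|_{L^q}\le C\mu^2$. \EndProof

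\subsection{Proof of Theorem \ref{Minimax}}

i) In the Gaussian model, $Y_0$ is independent of the other data and its law does not depend on $u$. The vector $y=(Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1})$ is centred Gaussian, with covariance $\Sigma_u$ given by
\begin{equation}\label{Sig}
x^\top\Sigma_ux=\sum_{i=1}^nv_ix_i^2+\xi\sum_{i=1}^{n-1}(\nabla x_i)^2+\xi x_n^2 .
\end{equation}
Put $G=\Sigma_u^{-1}$. The score for $v_i$ is $\frac12((Gy)_i^2-G_{ii})$. Hence
\begin{equation}\label{Fish}
{\cal I}_{ij}=\tfrac12G_{ij}^2,\qquad h^\top{\cal I}h=\tfrac12\tr\big((\operatorname{diag}(h)\,G)^2\big).
\end{equation}

For $0<s<1$ let $\Gamma_s=(s^{|i-j|})_{i,j\le n}$. This is the covariance of a stationary autoregression, so
\begin{align}
(1-s^2)\,x^\top\Gamma_s^{-1}x&=(1-s^2)x_1^2+\sum_{i<n}(x_{i+1}-sx_i)^2\nonumber\\
&=s\|\nabla x\|^2+(1-s)^2\|x\|^2+s(1-s)(x_1^2+x_n^2).\label{AR}
\end{align}
Take $s=1-n^{-1/2}$. Since $\max_ix_i^2\le n^{-1}\|x\|^2+2\|x\|\|\nabla x\|$ and $v_i\ge\Delta/K$, the expression (\ref{AR}) is at most $Cx^\top\Sigma_ux$. Thus $G\preceq C\sqrt n\,\Gamma_s$. By (\ref{mono}) and (\ref{Fish}), ${\cal I}\preceq Cn\,\Gamma_{s^2}$. Using (\ref{AR}) with $s^2$ in place of $s$, and then duality, we obtain for all $f$ and $h$
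\begin{equation}\label{Blow}
f^\top{\cal I}^{-1}f\ge c\|f\|_n^2,\qquad h^\top{\cal I}h\le C(\|h\|_n^*)^2 .
\end{equation}

Let $h=v(u')-v(u)$, and let $x_l$ be the eigenvalues of $G^{1/2}\operatorname{diag}(h)G^{1/2}$. As $\Sigma_{u'}\succeq K^{-2}\Sigma_u$, we have $1+x_l\ge K^{-2}$. The divergence of $P_{u'}$ from $P_u$ is therefore
$$\frac12\sum_l\big(x_l-\log(1+x_l)\big)\le C\sum_lx_l^2\le Cd_n(u,u')^2 .$$
For the test, choose $f$ with $\|f\|_n=1$ and $\langle f,h\rangle=d_n(u,u')$. Compare $\widehat I(f)$ with the midpoint of its two targets, and apply Theorem \ref{Upper} and Chebyshev's inequality. Conversely, a divergence that is bounded along a subsequence rules out consistent tests.

\medskip
ii) Let $u,u'\in\Theta$ with $d_n(u,u')\le1$. For a small $c$, part i) and Pinsker's inequality show that $P_u$ and $P_{u+c(u'-u)}$ are within $1/2$ in total variation. The two values of $\Lambda$ differ by $c|\Lambda(u)-\Lambda(u')|$. Le Cam's two-point argument gives the lower bound.

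For the upper bound, assume $\omega_n<\infty$ and define the concave function
$$\Psi(h)=\sup\{\Lambda(u)-\Lambda(u'):\ u,u'\in\Theta,\ \|v(u)-v(u')-h\|_n^*\le1\},\qquad h\in\mathbb R^n .$$
We have $\Psi(0)=\omega_n$, and taking $u=u'$ shows that $\Psi\ge0$ on the dual unit ball. By concavity $\Psi$ never equals $+\infty$, and it has a supergradient $f$ at $0$:
$$\Psi(h)\le\omega_n+\langle f,h\rangle\quad\mbox{for all }h .$$
Letting $h$ range over the dual unit ball gives $\|f\|_n\le\omega_n$. Taking $h=v(u)-v(u')$ shows that $u\mapsto\Lambda(u)-\langle f,v(u)\rangle$ varies by at most $\omega_n$ on $\Theta$. Add one of its values to $\widehat I(f)$. By Theorem \ref{Upper}, the resulting estimator has risk at most $C\omega_n$. \EndProof

\subsection{Proofs of Corollaries \ref{Coef}--\ref{Adapt}}

Let $H(t)=\int_0^t(u-u')$. The Cauchy--Schwarz inequality, after a summation by parts in the second case, gives
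\begin{equation}\label{dn}
d_n(u,u')\le Cn^{1/4}\|u-u'\|_\infty,\qquad d_n(u,u')^2\le n^{1/2}\sum_iH(t_i)^2\quad\mbox{if }H(2\pi)=0 .
\end{equation}

{\em Corollary \ref{Coef}.} The weights $\cos(kt_i)$ and $\sin(kt_i)$ have norm at most $C(n^{-1/4}+|k|n^{-3/4})$. Replacing $e^{-{\rm i}kt}$ by $e^{-{\rm i}kt_j}$ on $(t_{j-1},t_j]$ changes $c_k$ by at most $C|k|/n$. The upper bound follows from Theorem \ref{Upper} if $|k|\le n^{3/4}$, and from the estimator $0$ otherwise.

For the lower bound take $u'=1$ and $u=1+a\cos(kt)$, with $0<a\le1/2$. The real parts of $c_k$ differ by at least $a/2$, and (\ref{dn}) gives $d_n\le Ca\min\{n^{1/4},n^{3/4}/|k|\}$. Apply Theorem \ref{Minimax} ii). \EndProof

{\em Corollary \ref{Spot}.} Let $\delta$ be the claimed rate, $\ell=\delta^{1/\gamma_1}$ and $w=\delta^{1/\gamma_2}$. If $k\le n^{3/4}$, then
$$\delta^2\ell w^3=k^2n^{-3/2}.$$
Since $\delta,\ell,w\le1$ and $k\ge n^{1/2}$, this implies $k\ell\ge1$ and $w/k\ge n^{-3/4}\ge\Delta$. If $k>n^{3/4}$, then $\delta=\ell=w=1$ and the upper bound is trivial.

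For the upper bound when $k\le n^{3/4}$, let
$$F(t)=\Big(1-\frac{|t-t^*|}\ell\Big)_+\Big(1-\frac{\operatorname{dist}(k(t-t^*),2\pi\mathbb Z)}w\Big)_+,\qquad f_i=\frac{F(t_i)}{\Delta\sum_{j=1}^nF(t_j)} .$$
Each of the sets $\{F>0\}$ and $\{F\ge1/4\}$ contains of the order of $n\ell w$ grid points. Hence $|f_i|\le C/(\ell w)$ and $|\nabla f_i|\le Ck/(n\ell w^2)$, and
$$\|f\|_n^2\le C\Big(\frac{n^{-1/2}}{\ell w}+\frac{k^2n^{-3/2}}{\ell w^3}\Big)\le C\delta^2 .$$
On every cell with $f_i\neq0$, a path in $\Theta_k$ is within $C\delta$ of its value at $t^*$. As $f_i\ge0$ and $\Delta\sum_if_i=1$, we get $|I(f)-\sigma_n^2(t^*)|\le C\delta$. Theorem \ref{Upper} gives the upper bound.

For the lower bound, take a smooth $\phi$ with $\phi(0)=1$, supported in $\{|x|<\min(1,t^*,2\pi-t^*)\}$. Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=0$ and $\psi'(0)=1$. Put
$$H(t)=a\delta\,\frac wk\,\phi\Big(\frac{t-t^*}\ell\Big)\sum_{j\in\mathbb Z}\psi\Big(\frac{k(t-t^*)-2\pi j}w\Big).$$
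Then $1+H'(t)=g(t,kt)$ for a function $g$ that is periodic in its second argument. Because $w/(k\ell)\le1$, we have $|g-1|\le Ca\delta$, and the two partial derivatives of $g$ are bounded by $Ca\delta/\ell$ and $Ca\delta/w$. So $1+H'\in\Theta_k$ for a small constant $a$. The function $H$ is non-zero at no more than $Cn\ell w$ grid points. By (\ref{dn}),
$$d_n(1+H',1)^2\le Ca^2n^{3/2}\delta^2\ell w^3/k^2\le Ca^2 .$$
Since $H'(t^*)=a\delta$, Theorem \ref{Minimax} ii) concludes the proof. \EndProof

{\em Corollary \ref{Adapt}.} Theorem \ref{Upper} gives $\|\widehat c_k-c_k\|_{L^q}\le Cq^2(\log n)^{-3}\tau_k$. Take $q=2\log n$. By Markov's inequality and a union bound, with probability at least $1-C/n$ we have $|\widehat c_k-c_k|\le\tau_k$ for all $|k|\le n$. On this event a retained coefficient has $|c_k|>\tau_k$, and a discarded one has $|c_k|\le3\tau_k$. For $|k|>n$ we have $|c_k|\le K\le\tau_k$. The error in each coefficient is thus at most $3\min\{|c_k|,\tau_k\}$, and Parseval's identity applies. \EndProof

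\subsection{Proofs of Theorem \ref{TLC} and Corollary \ref{TLCk}}

{\em Step 1: gains and end effects.} A block, rescaled to $[0,2\pi]$, satisfies (A.I). By Theorem \ref{Upper} with sample size $m$, the statistic $\widehat J_a/(m\Delta)$ estimates the average of $\sigma_n^2$ on the block with mean squared error at most $Cm^{-1/2}(n/m)^2$. The sum of these errors over the complete blocks is $O(n^3m^{-7/2})=o(1)$. Moreover $\widehat\xi\to\xi$ by the law of large numbers. By (A.II) and the continuity of $\nu$,
\begin{equation}\label{cons}
\max_{i>2m}|\lambda_i/\lambda_i^*-1|=o_P(1).
\end{equation}
Note that
$$V_n(f)=\xi^2\Big(8\sum_i(\lambda_i^*)^3f_i^2+2\sum_i\lambda_i^*(\nabla f_i)^2\Big)\asymp\|f\|_n^2 .$$
By (\ref{cons}) and (F), the estimated variance equals $(1+o_P(1))V_n(f)$.

Choose $\psi_i\in[0,1]$, equal to $0$ outside $(5m,n-5m)$ and to $1$ on $[6m,n-6m]$, with first and second differences $O(m^{-1})$ and $O(m^{-2})$. Put $f^\circ_i=\psi_if_i$. By (F),
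\begin{equation}\label{cut}
\|f-f^\circ\|_n=o(\|f\|_n).
\end{equation}
Passing from $f$ to $f^\circ$ increases $\varepsilon_n$ and $\varepsilon_n+\varepsilon_n'$ by at most a constant factor. By Theorem \ref{Upper} we may replace $f$ by $f^\circ$, and we normalize $\|f\|_n=1$. The matrix $A$ is now supported in $[4m,n-4m]^2$, where the taper equals one. In (\ref{dec}) we have $R''=0$ and $R'=o_P(1)$.

\medskip
{\em Step 2: linear terms.} Lemma \ref{Mom} and (\ref{Tb}) give
\begin{equation}\label{hm}
\sum_\beta E[h_\beta^2]\le C,\qquad \sum_\beta E[h_\beta^4]\le C\|\bar T\|_{op}^2\|\bar T\|_F^2\le C\varepsilon_n^2 .
\end{equation}
Let $u_j$ denote either $h_{j-1/2}$ or $(Tz)_{j-1/2}$. For $1\le l\le\sqrt n$ and any deterministic set $J$,
\begin{equation}\label{um}
\sum_jE[u_j^2]\le C,\qquad \sum_jE[(u_{j+l}-u_j)^2]\le\frac{Cl}{\sqrt n},\qquad E\Big[\Big(\sum_{j\in J}u_j\Big)^2\Big]\le C\sqrt n .
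\end{equation}
The first and third bounds follow from those on $\|\bar T\|_F$ and $\|\bar T{\bf 1}\|$. For the second, put $\beta=j-1/2$. By (\ref{Ts}), the coefficient of $z_\alpha$ in $u_{j+l}-u_j$ is bounded by
$$n^{-1/2}\sum_{0\le i<l}\bar T_{\beta+i,\alpha}+\bar T_{\beta+l,\alpha}1_{\{\beta\le\alpha<\beta+l\}}.$$
By (\ref{Tb}), the squares of these bounds sum over $\alpha$ and $j$ to at most $C(l^2/n+l/\sqrt n)$.

It follows from (\ref{um}) and the Cauchy--Schwarz inequality that the arrays $(n^{-1/2}u_j)$ and $(u_j^2)$ are slow in the sense of Lemma \ref{Aver}. Let $a_n$ be uniformly bounded processes and let $a$ be a bounded continuous process. If the array $n\int_{t_{j-1}}^{t_j}(a_n-a)$ averages to zero, then
\begin{equation}\label{lin}
\sum_ju_j\sqrt n\int_{t_{j-1}}^{t_j}a_n(t)\,dt=o_P(1).
\end{equation}
Indeed, Lemma \ref{Aver} lets us replace $a_n$ by $a$. Split $\{1,\dots,n\}$ into a fixed number of intervals of almost equal length, and freeze $a$ on each. The error is at most the largest oscillation of $a$ on these intervals times $Cn^{-1/2}\sum_j|u_j|=O_P(1)$. The frozen sum is $O_P(n^{-1/4})$ by the third bound in (\ref{um}). Refining the partition proves (\ref{lin}). With $a_n=a=b$, we obtain $d^\top Tz=o_P(1)$.

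\medskip
{\em Step 3: the conditional variance.} It remains to study $\sum_\beta X_\beta$, where $X_\beta=2h_\beta z_\beta$. Let $Q_\beta=E[X_\beta^2\mid\G_{\beta-1/2}]$. For integer $\beta$ put $s_\beta=\bar s_\beta=\xi$. For $\beta=j-1/2$ put $s_\beta=nv_j$ and $\bar s_\beta=2\pi\nu(t_{(j-m)\vee0})$. The variables $z_\beta^2-s_\beta$ are martingale differences, and the array $(s-\bar s)_{j-1/2}$ averages to zero by (A.II).

The terms $Q_\beta-4s_\beta h_\beta^2$ are martingale differences, and their sum tends to zero in $L^2$ by (\ref{hm}). Lemma \ref{Aver} then gives
$$\frac14\sum_\beta Q_\beta=\sum_\beta\bar s_\beta h_\beta^2+o_P(1)=\sum_{\alpha,\alpha'}\Xi_{\alpha\alpha'}z_\alpha z_{\alpha'}+o_P(1),\qquad
\Xi_{\alpha\alpha'}=\sum_{\beta>\alpha\vee\alpha'}\bar s_\beta T_{\beta\alpha}T_{\beta\alpha'} .$$
Only indices $\beta\le(\alpha\wedge\alpha')+m/3+2$ contribute, so $\Xi_{\alpha\alpha'}$ is $\G_{(\alpha\wedge\alpha')-1/2}$-measurable. Moreover $|\Xi_{\alpha\alpha'}|\le C(\bar T^2)_{\alpha\alpha'}$ and $\|\bar T^2\|_F\le C\varepsilon_n$. By Lemma \ref{Mom}, the off-diagonal part tends to zero in $L^2$. By orthogonality, so does $\sum_\alpha\Xi_{\alpha\alpha}(z_\alpha^2-s_\alpha)$.

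The entry $\Xi_{\alpha\alpha}$ is the squared norm of the vector $x_\alpha=(\bar s_\beta^{1/2}T_{\beta\alpha}1_{\{\beta>\alpha\}})_\beta$. Summing over price indices, the argument for (\ref{um}) gives $\sum\|x_\alpha\|^2\le C$ and $\sum\|x_{\alpha+l}-x_\alpha\|^2\le Cl/\sqrt n$. So the array $(\Xi_{j-1/2,j-1/2})$ is slow, and Lemma \ref{Aver} lets us replace $s_\alpha$ by $\bar s_\alpha$. Since $\sum_\alpha T_{\alpha\alpha}^2\to0$, we obtain
\begin{equation}\label{trace}
\sum_\beta Q_\beta=2\sum_{\alpha,\beta}\bar s_\alpha\bar s_\beta T_{\alpha\beta}^2+o_P(1)=2\tr(A\Sigma A\Sigma)+o_P(1).
\end{equation}
Here $\Sigma$ is given, on vectors supported in $[3m,n-3m]$, by
$x^\top\Sigma x=\Delta\sum_i\nu(t_{i-m})x_i^2+\xi\|\nabla x\|^2$.

\medskip
{\em Step 4: computation of the trace.} Define the matrix $L$ by $(Lx)_i=x_{i+1}-\theta_ix_i=\nabla x_i+\lambda_ix_i$. Expand the square, and use (\ref{cons}) and Lemma \ref{Cross} for the cross term. This gives
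$$\xi\|Lx\|^2=(1+o_P(1))\,x^\top\Sigma x,$$
uniformly over $x$ supported in $[3m,n-3m]$. By (\ref{mono}),
$$\tr(A\Sigma A\Sigma)=(1+o_P(1))\,\xi^2\|LAL^\top\|_F^2 .$$
For $2\le j-i\le m/3-1$, identity (\ref{rec}) gives
$$(LAL^\top)_{ij}=(E_{i+1,j}-\theta_iE_{ij})g_j=(1-\theta_i\theta_{i+1})E_{i+1,j}\,g_j,\qquad g_j=\lambda_jf_j+\tfrac12\theta_j\nabla f_j .$$
Apart from these entries and their transposes, $LAL^\top$ has a bounded number of non-zero diagonals. Their entries are $O(\Phi_{ij}/n)$, so they contribute $O(n^{-1/2})$ to the squared norm.

If $g_j\ne0$, then $j\ge5m$, and $\lambda_i=(1+o_P(1))\lambda_j^*$ uniformly for $j-m\le i\le j$. Comparison with geometric series gives, uniformly in such $j$,
$$\sum_{i:\ 2\le j-i\le m/3-1}(1-\theta_i\theta_{i+1})^2E_{i+1,j}^2=(1+o_P(1))\frac{(2\lambda^*_j)^2}{2\lambda_j^*}.$$
Substituting into (\ref{trace}), and using Lemma \ref{Cross} again for the cross term, we find
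\begin{equation}\label{final}
\sum_\beta Q_\beta=2\xi^2\sum_j\lambda_j^*\big(\nabla f_j+2\lambda_j^*f_j\big)^2+o_P(1)=V_n(f)+o_P(1).
\end{equation}

\medskip
{\em Step 5: stable convergence.} We use the classical exponential martingale argument, and give the details because the weights may concentrate near a point. The variable $V_n(f)$ is a sum of integrals of $\nu^{3/2}$ and $\nu^{1/2}$ against deterministic measures of bounded mass. It suffices to consider a subsequence along which these measures converge weakly. Then $V_n(f)\to V$ almost surely, where $V$ is $\cal F$-measurable and $c\le V\le C$.

Fix $x\ne0$ and a bounded $\cal F$-measurable variable $\zeta$. In this step the constants may depend on $x$ and $\zeta$. Set $h_\beta$ to zero from the first index at which $x^2Q_\beta>1$ or $\sum_{\alpha\le\beta}Q_\alpha>\|V\|_{L^\infty}+1$. This modification is predictable. By (\ref{hm}) and (\ref{final}), it changes nothing with probability tending to one. Put
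$$\varphi_\beta=E[e^{{\rm i}xX_\beta}\mid\G_{\beta-1/2}],\qquad Z_\beta=\prod_{\alpha\le\beta}e^{{\rm i}xX_\alpha}/\varphi_\alpha .$$
As $|\varphi_\beta-1|\le x^2Q_\beta/2\le1/2$, the process $Z$ is a martingale bounded by a constant. By (\ref{hm}), $\sum_\beta E[X_\beta^4]\to0$, and hence $\sum_\beta E|X_\beta|^3\to0$. Therefore $\prod_\beta\varphi_\beta\to e^{-x^2V/2}$ in probability.

The martingale differences $Z_\beta-Z_{\beta-1/2}-{\rm i}xZ_{\beta-1/2}X_\beta$ are bounded by $C(X_\beta^2+Q_\beta)$, so their sum tends to zero in $L^2$. Thus
\begin{equation}\label{stab}
E[\zeta Z_n]-E[\zeta]={\rm i}x\sum_\beta E[\zeta Z_{\beta-1/2}X_\beta]+o(1).
\end{equation}
The terms with integer $\beta$ vanish, by the independence of the noise. The covariation of $E[\zeta\mid{\cal F}_t]$ with $W$ has a density $y$ with $E\int y^2<\infty$. The term with $\beta=j-1/2$ therefore equals $2E[Z_{j-1}H_j]$, where
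$$H_j=h_{j-1/2}\sqrt n\int_{t_{j-1}}^{t_j}\sigma_n(t)y(t)\,dt .$$
Replacing $Z_{j-1}$ by $Z_{j-1/2}$ costs in total at most $C(\sum_\beta E[h_\beta^4])^{1/2}(E\int y^2)^{1/2}=o(1)$. Since $H_j$ is $\G_{j-1/2}$-measurable, we may then replace $Z_{j-1/2}$ by $Z_n$. So (\ref{stab}) is bounded in modulus by $CE|\sum_jH_j|+o(1)$.

By the Cauchy--Schwarz inequality, $E|\sum_jH_j|\le C(E\int y^2)^{1/2}$. By density we may thus assume that $y$ is bounded and continuous. In that case $\sum_jH_j$ is bounded in $L^2$. It tends to zero in probability by (A.II) and (\ref{lin}), with $a_n=\sigma_ny$ and $a=\bar\sigma y$. We conclude that
$$E\Big[\zeta\exp\Big({\rm i}x\sum_\beta X_\beta+x^2V/2\Big)\Big]\to E[\zeta].$$
Replacing $\zeta$ by $\zeta e^{-x^2V/2}$ gives stable convergence to $\sqrt V$ times an independent standard normal variable. \EndProof

For Corollary \ref{TLCk}, apply the theorem to $f_i=\cos(kt_i+\phi)/(2\pi)$, for each fixed $\phi$. For any continuous $g$ we have $\Delta\sum_jg(t_j)e^{2{\rm i}kt_j}\to0$, as one sees by approximating $g$ with step functions. Hence $2V_n(f)/S_{nk}\to1$. The discretization error is $O(k/n)=o(S_{nk}^{1/2})$. The Cram\'er--Wold device concludes the proof. \EndProof

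\subsection{Proof of Theorem \ref{Eff}}

i) The matrix $\Sigma_u$ in (\ref{Sig}) is tridiagonal. Eliminating the coordinates below $i$ and above $i+1$ produces the recursions (\ref{Riccati}) and leaves the Schur complement
$$\begin{pmatrix}\xi+a_i^-&-\xi\\-\xi&\xi+a_i^+\end{pmatrix}.$$
Hence
$$G_{ii}=\frac{\xi+a_i^+}{D_i},\qquad G_{i+1,i+1}=\frac{\xi+a_i^-}{D_i},\qquad G_{i,i+1}=\frac{\xi}{D_i},\qquad G_{11}=\frac1{a_0^+}.$$
A Gaussian vector with covariance $G$ has a tridiagonal precision matrix, so it is a Markov chain. Thus $G_{ij}^2=G_{ii}^2\vartheta_i\cdots\vartheta_{j-1}$ for $i<j$. By (\ref{Fish}), $\cal I$ is then itself the covariance of a Gaussian Markov chain. This chain has initial variance $G_{11}^2/2$, regression coefficients $\vartheta_i$ and innovation variances
$$\frac12\big(G_{i+1,i+1}-\vartheta_iG_{ii}\big)\big(G_{i+1,i+1}+\vartheta_iG_{ii}\big)
=\frac12\cdot\frac1{\xi+a_i^+}\cdot\frac{D_i+2\xi^2}{(\xi+a_i^+)D_i}=\frac1{\kappa_i}.$$
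The quadratic form in the density of the chain is the stated expression.

\medskip
ii) {\em Size of the coefficients.} The map $a\mapsto\xi a/(\xi+a)$ is increasing, $1$-Lipschitz, at most $\xi$ and at least $a-a^2/\xi$, and it sends $\xi/l$ to $\xi/(l+1)$. By induction, after $l\ge1$ steps of either recursion in (\ref{Riccati}), from any positive value,
$$a\le\xi/l+lK\Delta,\qquad\mbox{and}\qquad a\ge l\Delta/(2K)\quad\mbox{if }l\le(2K\xi/\Delta)^{1/2}.$$
Taking $l$ of order $\sqrt n$ gives $a_i^\pm\asymp n^{-1/2}$ for $m/2\le i\le n-m/2$. In this range the increments of $a_i^\pm$ are $O(1/n)$. Consequently $\kappa_i\asymp n^{-1/2}$ and $1-\vartheta_i\asymp n^{-1/2}$, and both sequences have increments $O(1/n)$.

In particular, $\sqrt{B^\circ}$ is a seminorm bounded by $C\|\cdot\|_n$. Take $f^\circ$ as in (\ref{cut}). Then $B^\circ(f^\circ)=B(f^\circ)\ge c\|f^\circ\|_n^2$ by (\ref{Blow}). By Theorem \ref{Upper}, $I(f-f^\circ)$ can be estimated with root mean squared error $o(\|f\|_n)$, uniformly over the neighbourhood. We may therefore assume that $f=f^\circ$ and $\|f\|_n=1$. Write $B=B(f)$ and $h={\cal I}^{-1}f$, both computed at $u_n$. In the neighbourhood,
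\begin{equation}\label{nb}
(1-K\delta_n)\Sigma_{u_n}\preceq\Sigma_u\preceq(1+K\delta_n)\Sigma_{u_n}.
\end{equation}

{\em Upper bound.} With $G=\Sigma_{u_n}^{-1}$ and $y$ as in (\ref{Sig}), consider
$$\langle f,v(u_n)\rangle+\frac12\sum_ih_i\big((Gy)_i^2-G_{ii}\big).$$
By (\ref{Fish}), this estimator is unbiased for $I(f)$ under every $P_u$, and its variance at $u_n$ is $B$. By (\ref{mono}) and (\ref{nb}), its variance in the neighbourhood is at most $(1+K\delta_n)^2B$.

{\em Lower bound.} Let $e_i=f_{i+1}-\vartheta_if_i$ and $\epsilon=\varepsilon_n+\varepsilon_n'$. Part i) gives
$$h_i=\kappa_{i-1}e_{i-1}-\vartheta_i\kappa_ie_i,$$
and $h$ vanishes near the ends. The bounds on the coefficients give
$$|e_i|\le C\epsilon,\qquad |e_i-e_{i-1}|\le C\epsilon n^{-1/2},\qquad |\kappa_{i-1}-\vartheta_i\kappa_i|\le C/n .$$
Hence $|h_i|\le C\epsilon\Delta$. Define $u_\tau=u_n+\tau h_i/(\Delta\sqrt B)$ on $(t_{i-1},t_i]$. This path lies in the neighbourhood for $|\tau|\le\bar\tau:=c\delta_n/\epsilon$, and $\bar\tau\to\infty$. Along this family $I(f)$ is affine in $\tau$ with slope $\sqrt B$. By (\ref{mono}), (\ref{Fish}) and (\ref{nb}), the Fisher information for $\tau$ is at most $J=(1-K\delta_n)^{-2}$.

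By the van Trees inequality \cite{GL}, in a smooth family on $[-\bar\tau,\bar\tau]$ with information at most $J$, every estimator of $\tau$ has maximal quadratic risk at least $(J+\pi^2/\bar\tau^2)^{-1}$. The risk for $I(f)$ is thus at least $(1-o(1))B$.

\medskip
iii) We claim that $a_i^\pm=(1+o(1))\xi\lambda_i^*$, uniformly for $m\le i\le n-m$. Take any sequence $i_n$ in this range, and a subsequence along which $t_{i_n}\to t^*$. Put
$$g_n(x)=\Delta^{-1/2}a^-_{i_n+\lfloor x/\sqrt\Delta\rfloor}.$$
On each compact set, for large $n$, we have $c\le g_n\le C$ and $|g_n(x)-g_n(x')|\le C|x-x'|+o(1)$. A further subsequence therefore converges locally uniformly to a function $g$. Sum the identity
$$a^-_{i+1}-a^-_i=v_{i+1}-\frac{(a_i^-)^2}{\xi+a_i^-}$$
and use (A.II). This shows that $g'=\nu(t^*)-g^2/\xi$ on $\mathbb R$, with $c\le g\le C$. Such a solution is monotone, and at both $+\infty$ and $-\infty$ it tends to the only positive equilibrium. Hence $g\equiv(\xi\nu(t^*))^{1/2}$. This proves the claim for $a^-$, and time reversal proves it for $a^+$.

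It follows that $\kappa_i=(1+o(1))2\xi^2\lambda_i^*$ and $1-\vartheta_i=(1+o(1))2\lambda_i^*$. Therefore
$$B=2\xi^2\sum_i\lambda_i^*(\nabla f_i+2\lambda_i^*f_i)^2+o(1)=V_n(f)+o(1),$$
as in (\ref{final}).

Finally, every sequence of paths taken from the neighbourhoods satisfies (A.II) with the same limits, and (A.I) with $2K$ in place of $K$. The proof of Theorem \ref{TLC} applies along such a sequence. Theorem \ref{Upper} with $q=4$ makes the squared normalized errors uniformly integrable. The mean squared error of $\widehat I(f)$ is thus $(1+o(1))V_n(f)$, uniformly over the neighbourhood. \EndProof

\section{Appendix B}

This appendix contains the estimates on the kernel (\ref{A0}) and three elementary lemmas. For integers $i\le j$ put
$$\rho_i=\sum_{|l-i|\le2}\big(|f_l|+\sqrt n\,|\nabla f_l|\big),\qquad
\Phi_{ij}=\Phi_{ji}=e^{-(j-i)/(2K\sqrt n)}\Big(\rho_i+\rho_j+n^{-1/2}\sum_{l=i}^j\rho_l\Big),$$
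where $f_l$ and $\nabla f_l$ are zero whenever they are undefined.

\begin{Lemma}\label{Kernel}
Let the gains be admissible.

\smallskip\noindent
i) For $1\le i<j<n$,
\begin{equation}\label{rec}
A^0_{i,j+1}-\theta_jA^0_{ij}=E_{ij}\,g_j,\qquad g_j=\lambda_jf_j+\tfrac12\theta_j\nabla f_j .
\end{equation}
ii) We have $|A^0_{ij}|\le Ce^{-|i-j|/(2K\sqrt n)}\Phi_{ij}$ and, for all $i,j\in\mathbb Z$,
$$|A_{ij}|+\sqrt n\,\big(|\nabla_1A_{ij}|+|\nabla_2A_{ij}|\big)+n\,|\nabla_1\nabla_2A_{ij}|\le C\Phi_{ij}.$$
Moreover $\nabla_1\nabla_2A_{ii}=0$ if $\chi_i=\chi_{i+1}=1$.

\smallskip\noindent
iii) If $\|f\|_n=1$, then
$$\|\Phi\|_F\le Cn,\qquad\|\Phi\|_{op}\le Cn\varepsilon_n,\qquad\|\Phi{\bf 1}\|\le Cn^{5/4},\qquad\sup_l\sum_i\Phi_{i,i+l}^2\le Cn^{3/2}.$$
\end{Lemma}

\Proof
i) This follows from (\ref{A0}), since $E_{l,j+1}=\theta_jE_{lj}$ for $l<j$ and $E_{j,j+1}=1$.

ii) Write $\Phi'_{ij}=e^{-|i-j|/(2K\sqrt n)}\Phi_{ij}$. As $E_{ij}\le Ce^{-(j-i)/(K\sqrt n)}$ and $\lambda_l\le C/\sqrt n$, we have $|A^0_{ij}|\le C\Phi'_{ij}$. Identity (\ref{rec}) and its mirror image give
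\begin{align*}
\nabla_2A^0_{ij}&=-\lambda_jA^0_{ij}+E_{ij}g_j&&(i<j),\\
\nabla_1A^0_{ij}&=\lambda_{i+1}A^0_{i+1,j}-E_{i+1,j}\big(\lambda_{i+1}f_{i+1}-\tfrac12\theta_{i+1}\nabla f_i\big)&&(i+1<j),\\
\nabla_1\nabla_2A^0_{ij}&=-\lambda_j\nabla_1A^0_{ij}+\lambda_{i+1}E_{i+1,j}\,g_j&&(i+1<j).
\end{align*}
Near the diagonal, $A^0_{i,i+1}=(f_i+f_{i+1})/2$ gives
$$\nabla_2A^0_{ii}=\nabla_1A^0_{i,i+1}=\tfrac12\nabla f_i,\qquad \nabla_1\nabla_2A^0_{ii}=0,\qquad
\nabla_1\nabla_2A^0_{i,i+1}=\tfrac12\lambda_{i+1}(\nabla f_{i+1}-\nabla f_i).$$
By symmetry, all first differences of $A^0$ are $O(\Phi'_{ij}/\sqrt n)$, and all mixed differences are $O(\Phi'_{ij}/n)$.

Extend $A^0$ to the indices $0$ and $n+1$ by repeating the adjacent rows and columns. Since $\chi_0=\chi_{n+1}=0$ and $|\nabla\chi_i|\le n^{-1/2}$, the product rule gives the same bounds for $\chi_i\chi_jA^0_{ij}$, extended by zero. The cut-off at lag $m/3$ creates new differences only where $|i-j|\ge m/3-2$. These are $O(\Phi'_{ij})$, and at such lags $\Phi'_{ij}\le C\Phi_{ij}/n$.

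iii) We have $\|\rho\|\le Cn^{3/4}$ and $\max_i\rho_i\le C\sqrt n\,\varepsilon_n$. The $l$-th diagonal of $\Phi$, for $l\ge0$, has Euclidean norm at most
$$(3+l/\sqrt n)\,e^{-l/(2K\sqrt n)}\,\|\rho\|.$$
Its largest entry obeys the same bound with $\max_i\rho_i$ in place of $\|\rho\|$. Sum these bounds, or their squares, over $l$, and bound $\|\Phi\|_{op}$ by the largest row sum. \EndProof

We use the following inequality from \cite[Theorem 2.1]{Rio}: for real martingale differences $X_\alpha$ and $q\ge2$,
\begin{equation}\label{Rio}
\Big\|\sum_\alpha X_\alpha\Big\|_{L^q}^2\le(q-1)\sum_\alpha\|X_\alpha\|_{L^q}^2 .
\end{equation}

\begin{Lemma}\label{Mom}
Let $(z_\alpha,\G_\alpha)$ be martingale differences with $\|z_\alpha\|_{L^{2q}}\le\mu$. Let $H_\alpha$ and $H_{\alpha\beta}$, for $\alpha<\beta$, be $\G_{\alpha-1/2}$-measurable and bounded in modulus by constants $\bar H_\alpha$ and $\bar H_{\alpha\beta}$. Then
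$$\Big\|\sum_\alpha H_\alpha z_\alpha\Big\|_{L^{2q}}^2\le2q\mu^2\sum_\alpha\bar H_\alpha^2,\qquad
\Big\|\sum_{\alpha<\beta}H_{\alpha\beta}z_\alpha z_\beta\Big\|_{L^q}^2\le2q^2\mu^4\sum_{\alpha<\beta}\bar H_{\alpha\beta}^2 .$$
\end{Lemma}

\Proof The first bound is (\ref{Rio}). For the second, apply (\ref{Rio}) to the martingale differences $z_\beta\sum_{\alpha<\beta}H_{\alpha\beta}z_\alpha$, then H\"older's inequality and the first bound. \EndProof

In the next lemma, arrays are random, depend on $n$ and vanish outside $\{1,\dots,n\}$. We say that $(e_j)$ {\em averages to zero} if it is uniformly bounded and
$$n^{-1/2}\max_J\Big|\sum_{j\in J}e_j\Big|=o_P(1),$$
where $J$ ranges over the intervals of at most $\sqrt n$ integers. We say that $(w_j)$ is {\em slow} if
$$E\sum_j|w_j|\le C,\qquad E\sum_j|w_{j+l}-w_j|\le C(l/\sqrt n)^{1/2}\quad\mbox{for }1\le l\le\sqrt n .$$

\begin{Lemma}\label{Aver}
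If $(e_j)$ averages to zero and $(w_j)$ is slow, then $\sum_je_jw_j=o_P(1)$.
\end{Lemma}

\Proof Fix $a\in(0,1)$ and let $l=\lfloor a\sqrt n\rfloor$. Then
$$\sum_je_jw_j=\sum_jw_j\,\frac1l\sum_{i=0}^{l-1}e_{j-i}+\frac1l\sum_{i=0}^{l-1}\sum_je_j(w_j-w_{j+i}).$$
The first term is $o_P(1)$. The second has $L^1$ norm at most $C\sqrt a$. Let $a\to0$. \EndProof

\begin{Lemma}\label{Cross}
Let $g$ be continuous on $[0,2\pi]$. Uniformly over $x\in\mathbb R^n$ with $x_1=x_n=0$, and over real numbers $g_i$,
$$\Big|\sum_ig_ix_i\nabla x_i\Big|\le\Big(\max_{i:\,x_i\ne0}|g_i-g(t_i)|+o(1)\Big)\,n\|x\|_n^2 .$$
\end{Lemma}

\Proof We have $\sum_i|x_i\nabla x_i|\le n\|x\|_n^2$. By uniform approximation it suffices to treat $g_i=g(t_i)$ with $g\in C^1$. Write $2x_i\nabla x_i=\nabla(x^2)_i-(\nabla x_i)^2$ and sum by parts. The sum is then $O(n^{-1}\|x\|^2+\|\nabla x\|^2)=O(n^{1/2}\|x\|_n^2)$. \EndProof

\end{document}
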